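# Eigenvector Amplification as Delayed Spectral Growth in Unitarily Isotropic Multiplicative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random multiplicative systems can be unstable although every multiplier has a stable spectrum, because non-orthogonal eigenvectors amplify the state. We ask how much of this growth stays hidden from the eigenvalues when the system is observed every $k$ steps. Let the multipliers be independent Haar-unitary conjugates of a fixed $N\times N$ matrix whose traceless part has stable rank much larger than $\ln N$. For fixed $k\ge2$ we prove that, with probability tending to one, the Lyapunov exponent obeys
$$\gamma\le\frac1k\ln\rho(A_k\cdots A_1)+\frac12\ln\frac{k}{k-1}+o(1),$$
where $\rho$ is the spectral radius. The constant is optimal for every $k$. The bound follows from a sharp lower estimate for the spectral radius of a product, given by the extinction probability of a branching process. Under the same rank condition we obtain a moment version for random spectra, which constrains the tail exponent. Without the rank condition, one- and two-step spectra still bound $\gamma$ up to an absolute constant, in every dimension.

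---

Multiplicative recursions with additive noise are a standard source of power laws [1]. In one dimension, large fluctuations come from periods during which the multiplier exceeds one in modulus. In higher dimensions, Troude and Sornette [2,3] distinguish this *spectral* mechanism from *eigenvector amplification*, in which all eigenvalues stay inside the unit circle and growth comes from non-orthogonal eigenbases that are rotated at random.

The distinction depends on the choice of time step. A Kesten process observed every $k$ steps is again a Kesten process, with multiplier $A_k\cdots A_1$. Growth attributed to eigenvectors at one step may therefore show up in the eigenvalues at $k$ steps. A special $2\times2$ model in [3], whose two-step products are diagonal, already hints at this.

In this paper, we determine how much growth can remain hidden at horizon $k$, for unitarily rotated copies of a matrix that acts non-trivially in many directions. At one step the amount is unbounded. At two steps it is at most $\frac12\ln2$, and at $k$ steps the largest possible amount is $\frac12\ln\frac k{k-1}$, as $N\to\infty$. The condition number of the eigenbasis does not enter.

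Several earlier results compare eigenvalues with growth rates. For worst-case products, the Berger–Wang theorem [4] was made quantitative by Bochi [5] and Breuillard [6], with lengths and constants that grow with the dimension. For random products, Aoun and Sert [7] proved that $\frac1k\ln\rho(A_k\cdots A_1)\to\gamma$ as $k\to\infty$ in fixed dimension. Dedieu and Shub [8] proved $\gamma\le\mathbb E\ln\rho(A_1)$ for laws invariant under $A\mapsto UA$. This fails for laws invariant only under $A\mapsto UAU^\dagger$, which is the setting of [2].

Closest to our main estimate is the identity $\rho(ab)=\|a\|_2\|b\|_2$ of Haagerup and Larsen [9] for two $*$-free operators of trace zero. Lehner [10] used it to study free sums, and Kargin [11] asked how the spectral radius of longer free products grows. Lower bounds for operators do not automatically pass to matrices. That passage was recently achieved for fixed polynomials in GUE matrices [12]. Our estimate is proved directly in finite dimension, for deterministic matrices with arbitrary traces and without a uniform bound on their norms.

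***Isotropic Kesten formalism.*** Let $N\ge2$ and consider
$$x_{t+1}=A_tx_t+\eta_t,\qquad A_t=U_tB_tU_t^\dagger,\qquad \Pi_k=A_k\cdots A_1 .$$
The $U_t$ are independent Haar unitaries, independent of the complex $N\times N$ matrices $B_t$. For i.i.d. $B_t$ with a finite moment of some positive order, set
$$\gamma=\lim_{t\to\infty}\tfrac1t\mathbb E\ln\|\Pi_t\|,\qquad \phi(\alpha)=\lim_{t\to\infty}\tfrac1t\ln\mathbb E\|\Pi_t\|^\alpha .$$
Under Kesten's conditions, the tail exponent is the positive zero of $\phi$.

To a matrix $B\ne0$ we attach
$$\tau=\frac{\operatorname{tr}B}N,\qquad \mathring B=B-\tau I,\qquad b^2=\frac{\|\mathring B\|_F^2}N,\qquad \nu=|\tau|^2+b^2,\qquad p=\frac{b^2}\nu,$$
where $\|\cdot\|_F$ is the Frobenius norm. Thus $\nu$ is the mean squared gain of one step, and $p$ is the fraction of it due to the non-scalar part of $B$.

Our rank condition says that $\mathring B$ vanishes or has stable rank at least $d$:
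$$\|\mathring B\|^2\le\|\mathring B\|_F^2/d,\qquad 1\le d\le N. \tag{H}$$
We put $\delta=\sqrt{\ln N/d}$. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$. All proofs follow the references.

***A spectral floor for products.*** Given $B_1,\dots,B_k$, define
$$f(x)=\prod_{i=1}^k(1-p_i+p_ix)=\sum_jf_jx^j .$$
This is the generating function of a sum of independent Bernoulli variables. Its smallest fixed point $q\in[0,1]$ is the extinction probability of the branching process with that offspring law. Set
$$\Psi=\begin{cases}f_0/q,&f_0>0,\\ 1-f_1,&f_0=0,\end{cases}\qquad\qquad R^2=\Psi\prod_{i=1}^k\nu_i .$$
For traceless factors $R=b_1\cdots b_k$. For $k=2$ one finds $R=\max(|\tau_1\tau_2|,\,b_1b_2)$.

**Theorem 1.** *Let $B_1,\dots,B_k$ be nonzero deterministic matrices satisfying (H), with $\delta\le c$ and $2\le k\le\sqrt d$. With probability at least $1-1/N$,*
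$$\rho(\Pi_k)\ge e^{-Ck\delta}R .$$

The idea is to apply the same $k$ matrices periodically to one vector. Each application keeps a direction with weight $1-p_i$, or scatters it into a new direction with weight $p_i$. A new direction looks random to every matrix except the one that created it, and it returns to that matrix only after being kept $k-1$ times in a row. When $\sum p_i>1$, discarding these histories costs a factor $\Psi$ per period. A derivative estimate then converts growth of the vector into a large eigenvalue.

***From the bound to equality.*** Oblique projections attain the floor. Let $r=\lfloor\sqrt N\rfloor$, and let $E,F$ be $N\times r$ matrices such that $[E,F]$ has orthonormal columns. For $\beta>0$ define
$$B(\beta)=I-E\big(E+\sqrt{\beta N/r}\,F\big)^\dagger .$$
This matrix is idempotent. As $N\to\infty$ it has $\tau\to1$ and $b^2\to\beta$, and it satisfies (H) with $d\sim r$.

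**Theorem 2.** *Fix $k\ge2$ and $\beta_1,\dots,\beta_k>0$, and take $B_i=B(\beta_i)$. As $N\to\infty$, $\rho(\Pi_k)$ converges in probability to the value of $R$ at $\tau_i=1$, $b_i^2=\beta_i$.*

Rescaling the factors shows that $R$ is asymptotically optimal for all prescribed $\tau_i\ne0$ and $b_i>0$.

***Lyapunov and tail exponents.*** When all $p_i$ equal $p$, the minimum of $\Psi$ is $(1-1/k)^k$. It is reached at $p=1/k$, where the branching process is critical. This answers our question.

**Corollary 3.** *Let $B_t=B\ne0$ be fixed and satisfy (H), with $\delta\le c$ and $2\le k\le\sqrt d$. With probability at least $1-1/N$,*
$$\gamma\le\frac1k\ln\rho(\Pi_k)+\frac12\ln\frac k{k-1}+C\delta. \tag{1}$$
*If $\operatorname{tr}B=0$, the middle term can be omitted. In general it is optimal: for fixed $k$ and $B=B(\frac1{k-1})$, as $N\to\infty$,*
$$\gamma\to\frac12\ln\frac k{k-1},\qquad \rho(\Pi_j)\to1\ \text{ in probability for }1\le j\le k .$$

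A nilpotent $B$ of large stable rank, whose growth is entirely due to non-normality, therefore hides asymptotically nothing from the two-step spectrum. On the other hand, no fixed horizon decides stability. Multiply the extremal example by a number in $(\sqrt{1-1/k},1)$. For large $N$ the process is unstable, yet $\Pi_1,\dots,\Pi_k$ are all spectrally stable with probability tending to one.

For fluctuating $B_t$ the comparison holds for moments.

**Corollary 4.** *Let the $B_t$ be i.i.d., nonzero and satisfy (H) almost surely, with $\delta\le c$ and $2\le k\le\sqrt d$. If $\alpha>0$ and $\mathbb E\nu^{\alpha/2}<\infty$, then*
$$\phi(\alpha)\le\frac1k\ln\mathbb E\,\rho(\Pi_k)^\alpha+\frac{\max(2,\alpha)\ln2}{k}+C_\alpha\delta .$$

At the tail exponent this gives $\mathbb E\rho(\Pi_2)^\alpha\ge2^{-\max(2,\alpha)}e^{-2C_\alpha\delta}$, whereas $\mathbb E\rho(A_1)^\alpha$ may be zero.

***Low rank and low dimension.*** Theorem 1 needs some rank condition. For $B=\sqrt N\,e_1e_2^\dagger$ we have $R=1$, while $\rho(\Pi_k)$ tends in law to a product of moduli of independent complex Gaussians. An averaged bound nevertheless holds for all matrices.

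**Theorem 5.** *For every $N\ge2$ and all nonzero deterministic $B_1,B_2$,*
$$\mathbb E\ln\rho(\Pi_2)\ge\ln(b_1b_2)-C .$$
*Hence, for every fixed $B_t=B$,*
$$\gamma\le\max\big\{\ln\rho(B),\ \tfrac12\mathbb E\ln\rho(\Pi_2)\big\}+C .$$

This is an averaged analogue of Bochi's inequality in which neither the product length nor the constant depends on the dimension.

***Application to log-normal eigenbases.*** Following [2], let $A_t=P_t\Lambda P_t^{-1}$ with $P_t=U_t\Sigma_tV_t^\dagger$. Here $U_t,V_t$ are Haar unitaries and $\Sigma_t=\operatorname{diag}(s_{i,t})$ with $\ln s_{i,t}\sim\mathcal N(0,\sigma^2)$, all independent. Let $\Lambda$ be deterministic and diagonal, with entries in the unit disc whose mean tends to $\lambda_0$ and whose variance $v_N$ tends to $v>0$.

**Proposition 6.** *For fixed $\sigma$, as $N\to\infty$,*
$$\gamma\to\tfrac12\ln\big(|\lambda_0|^2+ve^{4\sigma^2}\big),$$
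*and $\rho(\Pi_2)\ge\max(|\lambda_0|^2,\,ve^{4\sigma^2})-o(1)$ with probability tending to one.*

At fixed $\sigma$ the exponent thus saturates, so the growth $\gamma\sim\sigma\sqrt{\ln N}$ proposed in [2] does not persist as $N\to\infty$. At the limiting critical point, $\rho(\Pi_2)\ge1-|\lambda_0|^2-o(1)$. For eigenvalues near $e^{-1}$, as in [2], this is about $0.86$, against $e^{-2}\approx0.14$ for commuting factors.

***Scope.*** All results concern unitary rotations, the group used in the simulations of [2]. We do not treat real orthogonal rotations. We also leave open whether (1) holds in expectation, with the same constant, when (H) is dropped.

# Analytical tools: Spectral Radius & Growth Exponents

## A. Preliminary estimates

### 1. One-step formulas

Let $u$ be uniform on the unit sphere of $\mathbb C^N$. We use Lévy's inequality [20]: an $L$-Lipschitz function $G$ satisfies
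$$\mathbb P\big(|G(u)-\mathbb EG|>t\big)\le Ce^{-cNt^2/L^2}.$$
For $G\ge0$, the mean may be replaced by $(\mathbb EG^2)^{1/2}$.

By isotropy, $|\Pi_te|$ for a unit vector $e$ is a product of $t$ independent copies of $|Bu|$. Since $|\Pi_te_1|\le\|\Pi_t\|\le\sqrt N\max_i|\Pi_te_i|$, we obtain the classical formulas (cf. [13])
$$\phi(\alpha)=\ln\mathbb E|Bu|^\alpha,\qquad\gamma=\mathbb E\ln|Bu|. \tag{2}$$
For the upper bound on $\gamma$, let $\alpha\downarrow0$ in $\gamma\le\phi(\alpha)/\alpha$.

For a fixed $B\ne0$ satisfying (H),
$$\tfrac12\ln\nu-\frac C{\sqrt d}\le\mathbb E\ln|Bu|\le\tfrac12\ln\nu,\qquad \mathbb E|Bu|^\alpha\le\nu^{\alpha/2}e^{C_\alpha/\sqrt d}. \tag{3}$$
Indeed, let $X=|Bu|/\sqrt\nu$, so that $\mathbb EX^2=1$. As $\|B\|\le\sqrt{2\nu N/d}$, Lévy's inequality gives $\|X-1\|_{L^\alpha}\le C_\alpha/\sqrt d$. This and Jensen's inequality prove the upper bounds.

In a singular basis of $B$, $X^2$ is a convex combination of the variables $N|u_i|^2$, whose densities are at most one. Convexity gives $\mathbb EX^{-3/2}\le C$. The lower bound follows from $-\ln X\le|1-X|/X$ and Hölder's inequality. Note that every matrix satisfies (H) with $d=1$.

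### 2. The branching constant

Put $c_i=p_i\prod_{j\ne i}(1-p_j)$, so that $\sum c_i=f_1$.

**Lemma 7.** *Let $k\ge2$.*

*(a) $\Psi$ is the largest real root of $\prod_i(\psi+c_i)=\psi^{k-1}$.*

*(b) If $\sum p_i\le1$, then $\Psi=f_0$ and $\sum_{j\ge2}f_j\le f_0$. If $\sum p_i>1$, then $\Psi>f_0$.*

*(c) $\Psi\ge(1-f_1)/2$.*

*(d) If all $p_i$ are equal, then $\Psi\ge(1-1/k)^k$.*

*Proof.* (a) If $f_0>0$, the substitution $\psi=f_0/x$ turns the equation into $f(x)=x$. If $f_0=0$, at most one $c_i$ is nonzero, and the equation reads $\psi^{k-1}(\psi+f_1-1)=0$.

(b) For $f_0>0$, convexity shows that $q=1$ exactly when $f'(1)=\sum p_i\le1$. For $f_0=0$, that condition is equivalent to $f_1=1$. Finally, $f'(1)\le1$ means $\sum_{j\ge2}(j-1)f_j\le f_0$.

(c) We may assume $f_0>0$. Then $1=f(q)/q=\Psi+f_1+\sum_{j\ge2}f_jq^{j-1}$. Hence $1\ge f'(q)\ge f_1+2(1-f_1-\Psi)$.

(d) Here $c_i=p(1-p)^{k-1}\le\frac1k(1-\frac1k)^{k-1}$. At $\psi=(1-\frac1k)^k$ we therefore have $\psi+c_i\le(1-\frac1k)^{k-1}$, so $\prod(\psi+c_i)\le\psi^{k-1}$. The opposite inequality holds for large $\psi$. ∎

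For $k=2$ the roots in (a) are $(1-p_1)(1-p_2)$ and $p_1p_2$, which gives the stated value of $R$.

## B. Proof of Theorem 1

Rescale so that every $\nu_i=1$. Then $b_i^2=p_i$, $|\tau_i|^2=1-p_i$ and $R^2=\Psi$. Write $M=\Pi_k$. Since $\ln N/N\le\delta^2\le c^2$, we may assume that $N$ is large.

### 1. The case $\sum p_i\le1$

Expand
$$\frac{\operatorname{tr}M}N-\prod_i\tau_i=\sum_{|I|\ge2}\Big(\prod_{j\notin I}\tau_j\Big)\frac1N\operatorname{tr}\prod_{i\in I}\mathring A_i ,$$
with the factors in their original order. The terms are orthogonal in $L^2$ because $\mathbb E\mathring A_i=0$. For fixed $Z$, Schur orthogonality on the traceless matrices gives
$$\mathbb E|\operatorname{tr}(\mathring A_iZ)|^2\le\frac{Np_i\|Z\|_F^2}{N^2-1}.$$
Also $\mathbb E\mathring A_i^\dagger\mathring A_i=p_iI$. The sum therefore has second moment at most
$$\frac{\sum_{j\ge2}f_j}{N^2-1}\le\frac{f_0}{N^2-1}.$$
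By Lemma 7(b), $f_0=\prod|\tau_i|^2=R^2$. Chebyshev's inequality gives $\rho(M)\ge|\operatorname{tr}M|/N\ge(1-\delta)R$, except with probability at most $1/((N^2-1)\delta^2)\le1/N$.

In the rest of the proof, $\sum p_i>1$. Cyclic permutations of the factors preserve $\rho(M)$, so we may assume $p_k>1/k$. Set
$$m=\lceil\delta d/k\rceil,\qquad n=km,\qquad Z=A_{k-1}\cdots A_1M^{m-1},\qquad S=A_kZ-ZA_k .$$
Since $k\le\sqrt d\le\delta d$, we have $n\le2\delta d\le N/4$. Also $\ln N/m\le k\delta$. We will bound $\|S\|$ from above and from below.

### 2. The spectral radius controls the commutator

The next lemma uses the principle that a polynomial is rarely much smaller than its derivative on the unit circle, as in Mahler's inequality [14].

**Lemma 8.** *With probability at least $1-N^{-2}$, $\ \|S\|\le CN^8\rho(M)^m$.*

*Proof.* Fix a unit vector $v$, and put $D_\theta=\exp(i\theta vv^\dagger)$ and
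$$h(\theta)=\operatorname{tr}\big[(D_\theta A_kD_\theta^\dagger A_{k-1}\cdots A_1)^m\big].$$
This is a trigonometric polynomial of degree at most $m$, with $h(0)=\operatorname{tr}M^m$ and $h'(0)=im\,v^\dagger Sv$. For an independent uniform angle $\theta$, Haar invariance shows that $(h(\theta),h'(\theta))$ has the law of $(h(0),h'(0))$.

Condition on the matrices. Unless $h\equiv0$, write $h=ae^{-im\theta}\prod_j(e^{i\theta}-\zeta_j)$ with at most $2m$ factors. Outside a set of angles of probability at most $2mN^{-6}$, all factors have modulus at least $N^{-6}$, and then $|h'|\le3mN^6|h|$. This inequality also holds if $h\equiv0$. Thus, except with probability at most $2mN^{-6}$,
$$|v^\dagger Sv|\le3N^6|\operatorname{tr}M^m|\le3N^7\rho(M)^m .$$
Apply this to the $N^2$ vectors $e_j$, $(e_j+e_l)/\sqrt2$ and $(e_j+ie_l)/\sqrt2$ with $j<l$. By polarization, every entry of $S$ has modulus at most $CN^7\rho(M)^m$. ∎

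### 3. Growth in new directions

Extend all indices periodically modulo $k$. Choose a unit eigenvector $e$ of $B_k$, with eigenvalue $\lambda$. In this section $x_s$ denotes the noiseless periodic orbit
$$x_0=U_ke,\qquad x_s=A_sx_{s-1}.$$
Let $K_s=\operatorname{span}(x_0,\dots,x_s)$, with $K_s=\{0\}$ for $s<0$, and set
$$Q_{s,l}=\operatorname{dist}(x_s,K_{s-l})^2,\qquad0\le l\le k-1 .$$
Then $Q_{s,0}=0$, and $Q_{0,l}=1$ for $l\ge1$. Since $A_kx_0=\lambda x_0$, we have $Sx_0=x_n-\lambda x_{n-1}$. Hence
$$\|S\|^2\ge Q_{n,1}. \tag{4}$$

**Lemma 9.** *With probability at least $1-N^{-2}$, for all $1\le s\le n$ and $1\le l\le k-1$,*
$$Q_{s,l}\ge(1-C\delta)\big[(1-p_s)Q_{s-1,l-1}+p_sQ_{s-1,k-1}\big]. \tag{5}$$

*Proof.* Fix $s$ and $l$. Put $K=K_{s-k}$ and $H=K^\perp$, and abbreviate $A=A_s$, $\tau=\tau_s$, $b=b_s$.

*Conditioning.* Reveal $x_0$, and then successively $z_j=U_j^\dagger x_{j-1}$ and $x_j=U_j(B_jz_j)$ for $1\le j<s$. Each step evaluates a Haar unitary, or its inverse, at an already known vector. By induction and Haar invariance, the unitaries remain independent and uniform subject to the revealed values. This is the conditioning used in the analysis of message passing algorithms [15].

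The constraints on $U_s$ are $U_sz_j=x_{j-1}$ and $U_sB_sz_j=x_j$ for $j\equiv s$, $1\le j\le s-k$, together with $U_se=x_0$ if $k$ divides $s$. All their right-hand sides lie in $K$. We may therefore replace $U_s$ by $VU_s$, where $V$ is the identity on $K$ and an independent Haar unitary on $H$. Condition also on the original $U_s$. Now $x_s=VAV^\dagger x_{s-1}$, and only $V$ is random.

*Decomposition.* Write $x_{s-1}=x'+y$ with $x'\in K$ and $y\in H$, so that $|y|^2=Q_{s-1,k-1}$. If $y=0$, the right side of (5) vanishes. Otherwise scale so that $|y|=1$. With $P_H$ the orthogonal projection onto $H$, put
$$g=P_HAx',\qquad T=P_H\mathring A|_H,\qquad u=V^\dagger y,\qquad\xi=g+Tu .$$
The vector $u$ is uniform on the unit sphere of $H$, and
$$P_Hx_s=\tau y+V\xi=(\tau+u^\dagger\xi)\,y+\mu w,\qquad\mu=\big(|\xi|^2-|u^\dagger\xi|^2\big)^{1/2} .$$
Given $u$, the vector $w$ is uniform on the unit sphere of $H\cap y^\perp$.

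*Concentration.* From (H) and $\dim K\le n\le2\delta d$ we get
$$\|T\|\le b\sqrt{N/d},\qquad |\operatorname{tr}T|\le n\|\mathring A\|\le2\delta bN,$$
$$\|T\|_F^2\ge\|\mathring A\|_F^2-2n\|\mathring A\|^2\ge(1-4\delta)Nb^2 .$$
Let $\omega=(|g|^2+b^2)^{1/2}$. Then $\mathbb E|\xi|^2\ge(1-4\delta)\omega^2$ and $|\mathbb E\,u^\dagger\xi|\le4\delta b$. As functions of $u$, $|\xi|$ is $\|T\|$-Lipschitz and $u^\dagger\xi$ is $(|g|+2\|T\|)$-Lipschitz. Lévy's inequality gives, except with probability at most $N^{-5}$,
$$|u^\dagger\xi|\le C\delta\omega,\qquad\mu\ge(1-C\delta)\omega. \tag{6}$$

Let $P$ be the orthogonal projection onto $K_{s-l}^\perp$. This subspace is already determined and has codimension less than $k$ in $H$. Moreover $|Py|^2=Q_{s-1,l-1}$. Since $\mathbb E|w-Pw|^2\le2k/N\le2\delta$, Lévy's inequality gives, except with probability at most $N^{-5}$,
$$|Pw|^2\ge1-C\delta,\qquad|w^\dagger Py|\le C\delta|Py| .$$
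Expanding the square and using (6),
$$|\tau Py+\mu Pw|^2\ge(1-C\delta)\big(|\tau|^2|Py|^2+\omega^2\big).$$
The vector $Px_s$ differs from $\tau Py+\mu Pw$ by at most $C\delta\omega$. So $Q_{s,l}=|Px_s|^2$ obeys the same bound with a larger $C$. As $\omega\ge b$, this proves (5). A union bound over at most $N^2$ pairs $(s,l)$ finishes the proof. ∎

The vector $g$, which comes from the previously explored directions, can be arbitrarily large. The argument works because the errors are relative to $\omega$.

### 4. Solving the recursion

Define positive numbers $a_s$, $s\in\mathbb Z$, by $a_0=1$ and $a_{s-1}=(1+c_{s+1}/\Psi)a_s$. By Lemma 7(a),
$$a_s=\Psi a_{s-k},\qquad\text{and so}\qquad a_{s-1}-a_s=c_{s+1}a_{s-k}.$$
For $0\le l\le k$ put
$$\bar Q_{s,l}=\sum_{j=0}^{l-1}p_{s-j}\,a_{s-j-1}\prod_{i=s-j+1}^s(1-p_i).$$
Splitting off the first term, or the last term when $l=k$, gives
$$\bar Q_{s,l}=(1-p_s)\bar Q_{s-1,l-1}+p_sa_{s-1},\qquad\bar Q_{s,k}=\bar Q_{s,k-1}+a_{s-1}-a_s .$$
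Consequently $\Delta_s=\bar Q_{s,k-1}-a_s$ satisfies $\Delta_s=(1-p_s)\Delta_{s-1}$, and so $\Delta_s=f_0\Delta_{s-k}$. By periodicity we also have $\Delta_s=\Psi\Delta_{s-k}$. Since $\Psi>f_0$, it follows that $\Delta_s=0$.

Thus $\bar Q$ solves (5) with equality and without the factor $1-C\delta$. For $1\le l\le k-1$ we have $\bar Q_{0,l}\le a_0=Q_{0,l}$. On the event of Lemma 9, induction gives $Q_{s,l}\ge(1-C\delta)^s\bar Q_{s,l}$. In particular,
$$Q_{n,1}\ge(1-C\delta)^np_ka_{n-1}\ge(1-C\delta)^{km}\,\Psi^m/k .$$
Combine this with (4) and Lemma 8. With probability at least $1-2N^{-2}$,
$$\ln\rho(M)\ge\tfrac12\ln\Psi-Ck\delta-C\frac{\ln N}m .$$
As $\ln N/m\le k\delta$, Theorem 1 follows. ∎

## C. Proof of Theorem 2

In the limit $p_i=\beta_i/(1+\beta_i)$ and $R^2=1/q\ge1$. Since $q$ is continuous in $(p_i)\in(0,1)^k$, Theorem 1 gives the lower bound. We prove the upper bound.

### 1. Reduction to a block matrix

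Let $\varepsilon=\sqrt{r/N}$. Write $A_i=I-X_iY_i^\dagger$, with $X_i=U_iE$ and $Y_i=U_i(E+\sqrt{\beta_i}\,F/\varepsilon)$. Put $G_{ij}=Y_i^\dagger X_j$, so that $G_{ii}=I$. Let $G_<$ and $G_>$ be the strictly lower and strictly upper block triangular parts of $G$.

Suppose $\Pi_kx_0=zx_0$ with $x_0\ne0$ and $z\ne0,1$. Put $x_i=A_ix_{i-1}$ and $y_i=Y_i^\dagger x_{i-1}$. Then $(1-z)x_0=\sum_jX_jy_j$, so $y=(y_j)\neq0$, and
$$(1-z)x_i=z\sum_{j\le i}X_jy_j+\sum_{j>i}X_jy_j .$$
Since $Y_i^\dagger x_i=0$, we get $z(I+G_<)y+G_>y=0$. Therefore
$$\rho(\Pi_k)\le\max\{1,\rho(J_N)\},\qquad J_N=-(I+G_<)^{-1}G_> .$$
The blocks of $J_N$ are fixed polynomials in the $G_{ij}$, because $G_<^k=0$.

### 2. Gaussian limit

Realize $U_i[E,F]$ as $\Gamma_i(\Gamma_i^\dagger\Gamma_i)^{-1/2}$, where the $\Gamma_i=[\Gamma_i',\Gamma_i'']$ have independent complex Gaussian entries of variance $1/N$. With probability tending to one, the Gram matrix of all $2kr$ columns is $I+O(\varepsilon)$ in operator norm. Hence, for $i\ne j$,
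$$G_{ij}=\sqrt{\beta_i}\,\varepsilon^{-1}(\Gamma_i'')^\dagger\Gamma_j'+O(\varepsilon).$$
Write $[\Gamma_1',\dots,\Gamma_k']=W(I+O(\varepsilon))$ by polar decomposition. The matrix $H=\varepsilon^{-1}[\Gamma_1'',\dots,\Gamma_k'']^\dagger W$ has independent Gaussian entries of variance $1/r$, and $G_{ij}=\sqrt{\beta_i}H_{ij}+O(\varepsilon)$ with probability tending to one.

By [16], the norm of any fixed polynomial with matrix coefficients in independent complex Ginibre matrices converges to the norm of that polynomial in free circular operators. Let $\mathcal G_<$, $\mathcal G_>$ and $J$ be the resulting limit operators. From $\rho(J_N)\le\|J_N^j\|^{1/j}$ for each fixed $j$, we get $\rho(J_N)\le\rho(J)+o(1)$ in probability. It remains to show that $\rho(J)\le R$.

### 3. The limiting spectrum

Let $|z|>R$, so that $x=|z|^{-2}<q$. We have
$$z-J=z(I+\mathcal G_<)^{-1}(I+\mathcal K),\qquad\mathcal K=\mathcal G_<+\mathcal G_>/z .$$
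It suffices to prove $\rho(\mathcal K)<1$. The variances of the entries of $\mathcal K$ form the $k\times k$ matrix
$$\Theta(x)_{ij}=\beta_i\,(\mathbf 1_{j<i}+x\mathbf 1_{j>i}).$$

Represent the circular operators on the full Fock space as $\ell_{ij}+(\ell_{ij}')^\dagger$, where the $\ell_{ij},\ell'_{ij}$ are isometries with mutually orthogonal ranges. This splits $\mathcal K=\mathcal K_++\mathcal K_-$ with $\mathcal K_-\mathcal K_+=0$, so $\mathcal K^j=\sum_{a=0}^j\mathcal K_+^a\mathcal K_-^{j-a}$. The matrix $(\mathcal K_+^a)^\dagger\mathcal K_+^a$ is diagonal, and its entries are the column sums of $\Theta(x)^a$. Likewise $\mathcal K_-^a(\mathcal K_-^a)^\dagger$ gives the row sums. Hence $\rho(\mathcal K)^2\le\rho(\Theta(x))$.

Suppose $\rho(\Theta(x))\ge1$. Since $\Theta(0)$ is nilpotent, $\rho(\Theta(x'))=1$ for some $x'\in(0,x]$. Write a positive Perron vector of $\Theta(x')$ as $(\beta_iw_i)_i$, so that
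$$w_i=\sum_{j<i}\beta_jw_j+x'\sum_{j>i}\beta_jw_j .$$
These equations give
$$(1+x'\beta_{i+1})w_{i+1}=(1+\beta_i)w_i\quad(i<k),\qquad(1+x'\beta_1)w_1=x'(1+\beta_k)w_k .$$
Multiplying them yields $\prod(1+x'\beta_i)=x'\prod(1+\beta_i)$, that is, $f(x')=x'$. This contradicts $x'<q$. ∎

## D. Proofs of the remaining statements

### 1. Corollary 3

By (2) and (3), $\gamma\le\frac12\ln\nu=\frac1k\ln R-\frac1{2k}\ln\Psi$. Theorem 1 and Lemma 7(d) give (1). If $\operatorname{tr}B=0$, then $\Psi=1$.

For $B(\frac1{k-1})$ we have $\nu\to k/(k-1)$ and $d\to\infty$, so (3) gives the limit of $\gamma$. Also $p\to1/k$. For $2\le j\le k$ factors, the limiting mean offspring is $j/k\le1$, so $q=1$ and Theorem 2 gives $\rho(\Pi_j)\to1$. Finally $\rho(\Pi_1)=1$ by idempotence. ∎

### 2. Corollary 4

Apply Theorem 1 conditionally on the $B_i$:
$$\mathbb E\rho(\Pi_k)^\alpha\ge(1-1/N)\,e^{-C\alpha k\delta}\,\big(\mathbb E\nu^{\alpha/2}\big)^k\;\tilde{\mathbb E}\,\Psi^{\alpha/2}.$$
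Under $\tilde{\mathbb E}$ the $B_i$ are i.i.d., with law reweighted by $\nu^{\alpha/2}$. With $\bar p=\tilde{\mathbb E}p$, independence gives $\tilde{\mathbb E}f_1=k\bar p(1-\bar p)^{k-1}\le\frac12$.

By Lemma 7(c), $\Psi$ dominates the variable $(1-f_1)/2\in[0,1]$, whose mean is at least $\frac14$. Hence $\tilde{\mathbb E}\Psi^{\alpha/2}\ge\frac14$ for $\alpha\le2$. For $\alpha\ge2$, Jensen's inequality gives $\tilde{\mathbb E}\Psi^{\alpha/2}\ge2^{-\alpha}$. We conclude with $\phi(\alpha)\le\ln\mathbb E\nu^{\alpha/2}+C_\alpha\delta$, which follows from (2) and (3). ∎

### 3. Theorem 5

We use Herman's subharmonicity method [17] and three known results.

* **Vesentini [18].** If $M(z)$ is a holomorphic matrix function, then $\ln\rho(M(z))$ is subharmonic.
* **Dedieu–Shub [8].** For an invertible complex matrix $G$ and a Haar unitary $W$, $\mathbb E\ln\rho(WG)\ge\mathbb E\ln|Gu|$. This extends to singular $G$: add $\epsilon$ to the singular values and let $\epsilon\downarrow0$, using the reverse Fatou lemma.
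* **Carbery–Wright [19].** A nonzero nonnegative polynomial $\Phi$ of degree at most four in Gaussian variables satisfies $\mathbb P(\Phi\le\epsilon\,\mathbb E\Phi)\le C\epsilon^{1/4}$. Hence $\mathbb E\ln\Phi\ge\ln\mathbb E\Phi-C$.

We may assume $b_1b_2>0$. Split $\mathbb C^N$ into blocks of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Let $X$ be the lower left block of $A_1$, and $Y$ the upper right block of $A_2$. With $D_z=\operatorname{diag}(zI_{N_1},I_{N_2})$, the matrix
$$M(z)=zA_2D_zA_1D_z^{-1}$$
is a polynomial in $z$. For $|z|=1$ its spectral radius has the law of $\rho(\Pi_2)$, and $\rho(M(0))=\rho(YX)$. Subharmonicity gives $\mathbb E\ln\rho(\Pi_2)\ge\mathbb E\ln\rho(YX)$.

The matrices $X$ and $Y$ are independent, and each law is invariant under separate left and right unitary multiplications. The Dedieu–Shub inequality therefore gives
$$\mathbb E\ln\rho(YX)\ge\mathbb E\ln|Xe|+\mathbb E\ln|Ye'|$$
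for fixed unit vectors $e,e'$ in the first and second blocks.

The component of $A_1e$ orthogonal to $e$ has an independent uniform direction. Its squared length is distributed as $\Phi(u)$, where
$$\Phi(g)=|g|^2|\mathring B_1g|^2-|g^\dagger\mathring B_1g|^2 .$$
Projecting onto the second block lowers the mean logarithm of the squared length by $\sum_{j=N_2}^{N-2}1/j\le1$. Moreover $\mathbb E\Phi(u)=b_1^2N/(N+1)$.

For a standard complex Gaussian vector $g$, we have $\Phi(g)=|g|^4\Phi(u)$ with independent factors. The Carbery–Wright and Jensen inequalities give $\mathbb E\ln\Phi(u)\ge\ln\mathbb E\Phi(u)-C$. Thus $\mathbb E\ln|Xe|\ge\ln b_1-C$. The same argument, with $\sum_{j=N_1}^{N-2}1/j\le1$, gives $\mathbb E\ln|Ye'|\ge\ln b_2-C$.

This proves the first claim. The second follows from $\gamma\le\frac12\ln(|\tau|^2+b^2)$ and $|\tau|\le\rho(B)$. ∎

### 4. Proposition 6

Here $\tau\to\lambda_0$ and $\mathring B=\Sigma W\Sigma^{-1}$ with $W=V^\dagger\mathring\Lambda V$. Let $\kappa=\max s_i/\min s_i$. Schur's inequality gives $b^2\ge v_N$, and $\|\mathring B\|\le2\kappa$. So (H) holds with $d=\max\{1,Nv_N/(4\kappa^2)\}$. With probability tending to one, $\ln\kappa=O(\sqrt{\ln N})$, and then $d=N^{1-o(1)}$.

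Haar integration gives $\mathbb E|W_{ii}|^2=v_N/(N+1)$, and $\mathbb E|W_{ij}|^2=Nv_N/(N^2-1)$ for $i\ne j$. By the law of large numbers,
$$\mathbb E[b^2\mid\Sigma]=\frac{v_N}{N+1}+\frac{v_N}{N^2-1}\sum_{i\ne j}\frac{s_i^2}{s_j^2}\ \longrightarrow\ ve^{4\sigma^2}\quad\text{in }L^1 .$$
Given $\Sigma$, the number $b$ is a $4\kappa/\sqrt N$-Lipschitz function of $V$ in the Frobenius metric. An $L$-Lipschitz function on the unitary group has variance at most $CL^2/N$ [20]. Hence $b^2\to ve^{4\sigma^2}$ in probability.

Since $\nu\ge v_N$ and $\mathbb E\nu$ is bounded, $\ln\nu$ is uniformly integrable. Also $\mathbb E\,d^{-1/2}\to0$. Formulas (2) and (3) now give the limit of $\gamma$. Theorem 1 with $k=2$, applied conditionally on $B_1,B_2$, gives the bound on $\rho(\Pi_2)$. ∎
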